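# The cost of smoothing before pooling in multi-subject neuroimaging

Claude

*Autonomous unpublished manuscript*

**Summary.** Group analyses of brain images usually denoise each subject's image and then treat each voxel separately. We determine what this order of operations costs when the denoiser may be any algorithm. The setting is Gaussian white noise in dimension $d\ge2$, with an effect of known size on a region whose edge is a graph with bounded second derivatives. The criterion is worst-case integrated squared error. Under perfect registration and at a fixed noise level, the best joint analysis of $n$ subjects has the classical rate $n^{-2/(d+1)}$. We prove that the best denoiser followed by voxelwise least squares has the exact rate $n^{-1/(d+1)}$, so that it needs the square of the sample size. If the denoised images are stored with a fixed number of bits per voxel, and any voxelwise statistic with any data-dependent common threshold is allowed, the best rate is $n^{-2/(d+2)}$ up to logarithmic factors. We then displace each subject's edge by a smooth, centred registration error with known bound $\delta$ and unknown distribution, and find the rates of the last class and of joint analysis up to logarithmic factors. Joint analysis gains a power of $n$ exactly when $\delta$ is smaller than $n^{-1/(d+2)}$ by a power of $n$. Above that level, a one-bit denoiser followed by a voxelwise majority vote is optimal up to a logarithmic factor.

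*Keywords*: Adaptive smoothing; Bias–variance trade-off; Edge estimation; Minimax rate; Registration error; Voxelwise analysis

## 1. Introduction

A neuroimaging study records an image for each of many subjects, warps the images to a common template and asks where in the template a covariate has an effect. The standard analysis has two steps. Each image is smoothed on its own, and a model is then fitted across subjects at every voxel. The results depend strongly on the amount of smoothing (Jones *et al.*, 2005), and a fixed kernel blurs the edges of the effect regions.

Li *et al.* (2011) proposed to change the order of operations. Their multiscale adaptive regression model (MARM) uses all subjects together to decide which neighbouring voxels should be pooled, building on the propagation–separation method of Polzehl and Spokoiny (2000, 2006). Zhu *et al.* (2014) developed the idea further. The theory in these papers concerns consistency and asymptotic normality, and it leaves two basic questions open.

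The first is whether a joint analysis is needed at all. We could keep the two steps and replace the fixed kernel by an edge-preserving denoiser, such as single-subject propagation–separation (Tabelow *et al.*, 2006), non-local means or a neural network. There is empirical evidence that denoisers introduce bias and can spread activation (Kay, 2022; Fernandes *et al.*, 2023), but evidence about particular denoisers does not exclude a better one. The second question is whether any advantage of joint analysis survives registration error. Li *et al.* (2011) assumed that all subjects have their edges in the same place, and they closed their paper by pointing out that this is untrue.

Existing theory does not settle these questions. Minimax rates for one image with an edge are classical (Korostelev and Tsybakov, 1993; Donoho, 1999). Suboptimality is known for particular families, including linear smoothers (Sadhanala *et al.*, 2016), median filters (Arias-Castro and Donoho, 2009) and non-local means (Maleki *et al.*, 2012). In distributed estimation, suitably undersmoothed local estimates can be averaged with no loss of rate over smooth classes (Szabó and van Zanten, 2019), whereas averaging can lose uniformity in non-regular problems (Banerjee *et al.*, 2019). Communication lower bounds such as those of Zhu and Lafferty (2018) restrict the total number of bits that each source sends. A denoised image may contain arbitrarily many bits in total, and the restriction here is that each decision uses only one voxel of it. Low (1995) and Derumigny and Schmidt-Hieber (2023) proved bias–variance inequalities for all estimators in other models, including smooth functions, sparse vectors and support boundaries. Bigot and Gadat (2010) and Bigot and Gendre (2013) obtained minimax rates for templates of randomly shifted curves.

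The aim of this paper is to answer both questions in the standard white noise model for an edge. Table 1 gives the resulting exponents. No denoiser followed by least squares improves on the exponent of a linear filter. A non-linear voxelwise rule does better, but at finite precision it still cannot reach the joint rate. The remaining gap closes when the registration error is as large as the optimal smoothing window. To our knowledge these are the first rates for this problem that cover every denoiser. The joint rate under perfect registration is the classical one.

**Table 1.** Exponent $\gamma$ in the best worst-case risk $n^{-\gamma}$ for model (1), at a fixed noise level and ignoring logarithmic factors

| Analysis | Registration error | General $d$ | $d=2$ | $d=3$ |
|---|---|---|---|---|
| Any denoiser, then least squares | none | $1/(d+1)$ | $1/3$ | $1/4$ |
| Any denoiser of fixed precision, then any voxelwise rule | none | $2/(d+2)$ | $1/2$ | $2/5$ |
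| Joint | none | $2/(d+1)$ | $2/3$ | $1/2$ |
| Either of the preceding two | fixed $\delta>0$ | $2/(d+3)$ | $2/5$ | $1/3$ |

The obstruction is orientation. An efficient estimator averages over thin windows that are aligned with the edge, and one image does not determine the alignment well enough. We show that no non-linear function of the image can make up for this.

Section 2 sets out the model, the classes of analyses, three procedures and the theorems. Section 3 discusses limitations. All proofs are in Appendix A.

## 2. Two-step and joint analyses

### 2.1. Model formulation

Let $d\ge2$ and $k=d-1$. A location $v=(x,y)$, which we call a voxel, ranges over $\mathcal D=\mathbb T^k\times\mathbb R$, where $\mathbb T=\mathbb R/\mathbb Z$. The effect image with edge $g$ is
$$\beta_g(x,y)=\mathbf 1\{y\le g(x)\}.$$
Let $\mathcal G$ be the set of twice continuously differentiable functions $g$ on $\mathbb T^k$ such that $|g|\le1$ and the Hessian has operator norm at most 1. We observe
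$$\mathrm dY_i(v)=z_i\,\beta_{g+u_i}(v)\,\mathrm dv+\sigma\,\mathrm dW_i(v),\qquad i=1,\dots,n. \tag{1}$$
Here $g\in\mathcal G$ is the population edge, $z_i\in\{-1,1\}$ is a known covariate and the $W_i$ are independent standard Gaussian white noises. The registration errors $u_i$ are independent and identically distributed elements of $\mathcal G$, independent of the noise, with
$$E\{u_i(x)\}=0,\qquad |u_i(x)|\le\delta\qquad\text{for all }x.$$
Their distribution is unknown, whereas $\sigma>0$ and $\delta\in[0,1]$ are known. Perfect registration is the case $\delta=0$. Replacing $Y_i$ by $z_iY_i$, we take $z_i=1$ from now on.

The risk of an estimate $\hat\beta$ is the supremum of $E\int_{\mathcal D}(\hat\beta-\beta_g)^2$ over $g$ and over the distribution of $u_i$. For a map with values 0 and 1, the loss is the volume of false positive and false negative locations.

A *denoiser* is any measurable rule that turns $Y_i$ into an image $T_i=\{T_i(v):v\in\mathcal D\}$. It may use the whole of $Y_i$, may be randomized and may depend on $i$, $n$, $\sigma$ and $\delta$. It may not use the images of the other subjects. We compare three classes of analyses.

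(a) *Least squares analyses* have the form $\hat\beta(v)=n^{-1}\sum_iT_i(v)$, with arbitrary real-valued denoisers. Their minimax risk is $R_{\rm LS}(\delta)$.

(b) *Voxelwise analyses with $b$ bits* use denoisers for which each $T_i(v)$ takes at most $2^b$ values, where $b\ge1$ is an integer. They report
$$\hat\beta(v)=\mathbf 1\{Z(v)>\tau\},\qquad Z(v)=F_v\{T_1(v),\dots,T_n(v)\}. \tag{2}$$
The functions $F_v$ are arbitrary and may be randomized. The threshold $\tau$ is common to all voxels and may be any function of all the raw data. The minimax risk is $R_{\rm V}(\delta;b)$.

(c) *Joint analyses* are unrestricted. Their minimax risk is $R_{\rm J}(\delta)$.

Some restriction such as finite precision is necessary in class (b), since one real number can encode an entire image. Lower bounds for class (b) also apply, up to a factor of 4, when $Z$ itself is reported as the estimate, because $Z$ can be thresholded at $\frac12$.

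### 2.2. Examples

#### 2.2.1. Example 1

Gaussian smoothing followed by a voxelwise linear model is in class (a). Suppose that the smoothed images are stored with $b$ bits per voxel and that the map of $t$-statistics is thresholded by the Bonferroni correction, the false discovery rate method or a random-field or permutation bound for the maximum. The result is in class (b).

#### 2.2.2. Example 2

The same is true if the Gaussian kernel is replaced by single-subject propagation–separation, total variation denoising or a neural network trained on external data. In class (b) the linear model may also be replaced by a generalized linear model, a robust fit or a rank test.

#### 2.2.3. Example 3

The MARM is a joint analysis, since its spatial weights depend on all subjects. Cluster-based methods, which combine the statistic map over neighbouring voxels, are also joint analyses. The lower bounds for classes (a) and (b) do not apply to them.

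### 2.3. Three procedures

Put
$$\ell=\min\{1,\sigma^{2/(d+1)}\},\qquad m=n\min(1,\sigma^{-2}),\qquad \delta'=\min(\delta,\ell^2),$$
so that $\sigma^2/n=\ell^{d+1}/m$. One image locates its own edge to within order $\ell^2$, and $m$ is an effective number of subjects. We assume throughout that $m\ge2$. Define
$$r_{\rm LS}=\ell^2m^{-1/(d+1)},\qquad r_{\rm V}=\ell^2m^{-2/(d+2)},\qquad r_{\rm J}=\ell^2m^{-2/(d+1)}=(\sigma^2/n)^{2/(d+1)},$$
$$r_{\rm reg}(\delta)=(\delta'\sigma^2/n)^{2/(d+3)}+\delta n^{-1/2}.$$
The letters $c$ and $C$ denote positive constants that depend only on $d$. Let $L=C_1\log n$, where $C_1$ is a sufficiently large constant of this kind.

The procedures share two steps.

(i) *Splitting.* Add to an image $X$, and subtract from it, a simulated white noise of the same level as its own. This gives images $X'$ and $X''$ with the same mean as $X$ and with independent noises of twice the variance.

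(ii) *Pilot fit at scale $a$.* Let $B_a(x)$ be the cube of side $a\le1$ centred at $x$. If $a=1$, set $\hat f=0$. Otherwise let $\hat f$ maximize
$$\int_{B_a(x)\times\mathbb R}(\beta_f-\beta_0)\,(\mathrm dX'-\tfrac12\mathrm dv) \tag{3}$$
over the affine functions $f(x')=a^2j_0+a\,j^{\rm T}(x'-x)$, where $(j_0,j)\in\mathbb Z^d$ has entries of absolute value at most $3d/a^2$.

Step (ii) is a local maximum likelihood fit of the type used by Korostelev and Tsybakov (1993). A separate pilot is computed for each $x$. It defines the tilted windows
$$S(v;w,H)=\{(x',y'):x'\in B_w(x),\ |y'-y-\nabla\hat f^{\rm T}(x'-x)|\le H\},$$
which have volume $2Hw^k$.

#### 2.3.1. Procedure 1: a denoiser for least squares

Split $Y_i$ and fit the pilot at scale $\ell$. At $v=(x,y)$ put
$$\alpha=m^{-1/(d+1)}\{1+|y-\hat f(x)|/\ell^2\}^2.$$
If $\alpha>1$, set $T_i(v)=\mathbf 1\{y\le\hat f(x)\}$. Otherwise let $T_i(v)$ be the average of $Y_i''$ over $S(v;\alpha\ell,\alpha\ell^2)$. Report the mean of the $T_i$.

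#### 2.3.2. Procedure 2: one bit per voxel and a majority vote

Split $Y_i$ and fit the pilot at scale $\ell$. Let $\tilde Y_i$ agree with $Y_i''$ on the band $\{|y'-\hat f(x')|\le L\ell^2\}$ and with the noiseless image $\beta_{\hat f}$ outside it. Put
$$w^2=\max\{r_{\rm V},(\delta'\sigma^2/n)^{2/(d+3)}\},\qquad H=4(\delta+L\ell w),\qquad K=H+L\ell^2,$$
$$\nu^2=4\sigma^2w^{-k}\min(H,L\ell^2),\qquad A=H+L^{1/2}\nu,$$
and compute
$$U_i(v)=w^{-k}\int_{S(v;w,H)}(\mathrm d\tilde Y_i-\tfrac12\mathrm dv').$$
If $|y-\hat f(x)|>K$, store the pilot bit $T_i(v)=\mathbf 1\{y\le\hat f(x)\}$. Otherwise store $T_i(v)=\mathbf 1\{U_i(v)>\upsilon_i\}$, where the $\upsilon_i$ are independent and uniform on $[-A,A]$. Report the voxels at which more than half of the bits equal 1.

#### 2.3.3. Procedure 3: a joint analysis

If $\delta\ge\ell^2$, use procedure 2. Otherwise put $a^2=\max(\delta,r_{\rm J})$ and $w^{d+3}=a^2\sigma^2/n$. Split the mean image $X=n^{-1}\sum_iY_i$ and fit the pilot at scale $a$. Report $\beta_{\hat g}$, where
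$$\hat g(x)=\hat f(x)+w^{-k}\int_{S}(\mathrm dX''-\tfrac12\mathrm dv'),\qquad S=S\{(x,\hat f(x));w,(L+1)a^2\}.$$
When $\delta=0$, omit the integral. As in the MARM, the neighbourhoods are chosen by using all subjects.

### 2.4. Theoretical properties

The theorems hold in model (1) for every $d\ge2$, $\sigma>0$ and $n$ such that $m\ge2$.

**Theorem 1.** Under perfect registration,
$$c\,r_{\rm LS}\le R_{\rm LS}(0)\le C\,r_{\rm LS}.$$
The upper bound is attained by procedure 1.

A good denoiser can supply the factor $\ell^2$, which is what one image reveals. The dependence on the number of subjects has the exponent $1/(d+1)$ of a linear filter, however the denoiser is chosen. Procedure 1 attains this rate only by leaving much of the noise near the edge in place. The next result shows that a denoiser that is accurate for one image cannot do so.

**Corollary 1.** Let $\sigma\le1$, $\delta=0$ and $A_0\ge1$. If a denoiser $T$ has risk at most $A_0\ell^2$ for a single image, then
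$$\sup_{g\in\mathcal G}\int_{\mathcal D}\{E(T)-\beta_g\}^2\ge cA_0^{-1/d}\ell^2.$$
Hence the least squares analysis that applies $T$ to every subject has risk at least $cA_0^{-1/d}\ell^2$ for every $n$.

Thus, after a denoiser whose single-image risk has the optimal order $\ell^2$, an unlimited number of subjects reduces the worst-case error by at most a constant factor.

**Theorem 2.** Let $\Lambda=1$ if $d\ge3$ and $\Lambda=(\log n)^{1/2}$ if $d=2$. For all $b\ge1$ and $\delta\in[0,1]$,
$$c\{b^{-2/(d+1)}\Lambda^{-1}r_{\rm V}+r_{\rm reg}(\delta)\}\le R_{\rm V}(\delta;b)\le C\log(n)\{r_{\rm V}+r_{\rm reg}(\delta)\}.$$
The upper bound is attained by procedure 2, for which $b=1$.

The lower bound covers every choice of denoiser, voxelwise statistic and common threshold. The exponent is unchanged if $b$ grows like a power of $\log n$.

**Theorem 3.** For all $\delta\in[0,1]$,
$$c\{r_{\rm J}+r_{\rm reg}(\delta)\}\le R_{\rm J}(\delta)\le C\log(n)\{r_{\rm J}+r_{\rm reg}(\delta)\}.$$
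The upper bound is attained by procedure 3. When $\delta=0$ it holds without the logarithm.

The case $\delta=0$ is the rate of Korostelev and Tsybakov (1993). For $\delta=0$ and $\sigma\le1$, matching a joint analysis of $n$ subjects therefore takes of the order of $n^2$ subjects in class (a). In class (b), with $b$ fixed, it takes $n^{(d+2)/(d+1)}$ subjects up to logarithmic factors. Theorems 2 and 3 also locate the point at which registration error removes the advantage over class (b).

**Corollary 2.** Let $\delta_*=\ell^2m^{-1/(d+2)}$.

(a) If $\delta\ge\delta_*$, then $R_{\rm V}(\delta;1)\le C\log(n)R_{\rm J}(\delta)$.

(b) If $\delta<\delta_*$, put $\Omega=\min[m^{2/\{(d+1)(d+2)\}},(\delta_*/\delta)^{2/(d+3)}]$. Then
$$c\,b^{-2/(d+1)}(\log n)^{-3/2}\,\Omega\le R_{\rm V}(\delta;b)/R_{\rm J}(\delta)\le C\log(n)\,\Omega.$$

Up to a logarithmic factor, $\delta_*$ is the height of the window that procedure 2 uses under perfect registration. Joint analysis improves the rate over class (b) when the subjects are aligned to well within this window, and not otherwise.

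## 3. Discussion

The results support the premise of Li *et al.* (2011) in a strong form. With accurate registration, the weakness of the two-step analysis lies in the order of its operations, and a better denoiser cannot remove it. The results also justify those authors' concern about registration. At a fixed noise level $\delta_*$ tends to 0 as $n$ grows, so any fixed registration error eventually removes the polynomial advantage over the best voxelwise analysis.

The lower bounds remain valid if the images are observed only through voxel averages, or if independent subject-specific random fields are added to them, because a randomized denoiser can carry out these degradations itself. The upper bounds are proved only for model (1), with white noise, continuous observation, a known effect size and known $\sigma$ and $\delta$. We have not shown that the MARM itself attains the joint rate. We have not optimized the constants, so the size of the gaps at realistic $n$ and $b$ needs numerical study. The exact logarithmic factors, the sharp dependence on $b$ and adaptation to an unknown $\delta$ remain open.

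## Appendix A: Proofs

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal D)$. If one image has mean $\mu$ and noise $\sigma W$ under $P_0$, the likelihood ratio of the mean $\mu+f$ is
$$\mathcal L(f)=\exp\{W(f)/\sigma-\|f\|^2/(2\sigma^2)\},\qquad\text{and}\qquad E_0\{\mathcal L(f)\mathcal L(f')\}=\exp(\langle f,f'\rangle/\sigma^2). \tag{4}$$
All lower bounds are bounds on Bayes risks under priors that do not depend on the procedure. In proving them we may condition on auxiliary randomness and treat the procedure as non-randomized.

We use two standard results.

*Gaussian hypercontractivity* (Nelson, 1973; Janson, 1997, chapter 5). For $\rho\ge1$, the linear operator that maps $\mathcal L(f)$ to $\mathcal L(\rho^{-1/2}f)$ for every $f$ is a contraction from $L^2(P_0)$ to $L^{\rho+1}(P_0)$.

*Assouad's lemma* (Tsybakov, 2009, section 2.7). Let models be indexed by $\omega\in\{0,1\}^N$. Suppose that switching $\omega_j$ from 0 to 1 adds to the target the indicator of a fixed set of volume $\gamma$, that these sets are disjoint, and that each switch moves the law of the data by at most $\frac12$ in total variation. Then the minimax risk is at least $cN\gamma$.

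### A.1. Two lemmas

The first lemma says that a few bits cannot be informative about many nearly orthogonal perturbations. Related bounds were given by Acharya *et al.* (2020) and Barnes *et al.* (2020). Here the unperturbed mean also varies with the perturbation.

**Lemma 1.** Let $\rho\ge1$ and let $\pi$ be a distribution on indices $s$. Let the functions $f_s$ and $e_s$ be bounded by 1 in absolute value and vanish outside a common set of volume at most $\sigma^2/\rho$. Let $P_s$ and $P_s'$ be the laws of one image with means $\mu+f_s$ and $\mu+f_s+e_s$. Put
$$\lambda=\frac\rho{\sigma^2}\sup_s\int|\langle e_s,e_t\rangle|\,\pi(\mathrm dt)+\frac{\rho^2}{\sigma^4}\sup_s\|e_s\|_1^2.$$

(a) Let $\rho\ge3$, and let a statistic $M$ with at most $2^\rho$ values have laws $Q_s$ and $Q_s'$ under $P_s$ and $P_s'$. Then $\int\chi^2(Q_s',Q_s)\,\pi(\mathrm ds)\le C\lambda$.

(b) If $\rho=1$ and $\int f_s\,\pi(\mathrm ds)=0$, then $\chi^2(\int P_s'\,\mathrm d\pi,\int P_s\,\mathrm d\pi)\le C\lambda$.

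*Proof.* Let $D_s=\mathcal L(f_s+e_s)-\mathcal L(f_s)$. Let $\tilde D_s$ be the same expression with $f_s$ and $e_s$ multiplied by $\rho^{1/2}$. Let $a_1,\dots,a_4$ be $\rho/\sigma^2$ times $\langle f_s,f_t\rangle$, $\langle e_s,f_t\rangle$, $\langle f_s,e_t\rangle$ and $\langle e_s,e_t\rangle$ respectively. By equation (4),
$$E_0(\tilde D_s\tilde D_t)=\mathrm e^{a_1}\{(\mathrm e^{a_2}-1)(\mathrm e^{a_3}-1)+\mathrm e^{a_2+a_3}(\mathrm e^{a_4}-1)\}.$$
All $|a_j|\le1$, so this is at most $C(|a_2a_3|+|a_4|)$ in absolute value. Both $|a_2|$ and $|a_3|$ are at most $\rho\sigma^{-2}\sup_s\|e_s\|_1$. Hence $\sup_s\int|E_0(\tilde D_s\tilde D_t)|\,\pi(\mathrm dt)\le C\lambda$. Hypercontractivity and the Schur test give, whenever $\int\psi^2\mathrm d\pi\le1$,
$$\Big\|\int\psi(s)D_s\,\mathrm d\pi\Big\|^2_{L^{\rho+1}(P_0)}\le\Big\|\int\psi(s)\tilde D_s\,\mathrm d\pi\Big\|^2_{L^2(P_0)}\le C\lambda. \tag{5}$$

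For part (a), let $q_j=P_0(M=j)$. We may discard values with $q_j=0$, because all the laws are equivalent. Since $Q_s'(j)-Q_s(j)=E_0\{\mathbf 1(M=j)D_s\}$, duality in $L^2(\pi)$, Hölder's inequality and inequality (5) give
$$\int\{Q_s'(j)-Q_s(j)\}^2\,\pi(\mathrm ds)\le C\lambda\,q_j^{2-2/(\rho+1)}.$$
A second use of Hölder's inequality gives
$$q_j=E_s\{\mathbf 1(M=j)/\mathcal L(f_s)\}\le Q_s(j)^{\rho/(\rho+1)}\exp\{\rho\|f_s\|^2/(2\sigma^2)\}.$$
As $\|f_s\|^2\le\sigma^2/\rho$, it follows that $Q_s(j)\ge\mathrm e^{-1}q_j^{1+1/\rho}$. Therefore, by concavity,
$$\int\chi^2(Q_s',Q_s)\,\mathrm d\pi\le C\lambda\sum_jq_j^{1-3/\rho}\le C\lambda(2^\rho)^{3/\rho}=8C\lambda.$$

For part (b), Jensen's inequality gives $\int\mathcal L(f_s)\,\mathrm d\pi\ge\exp\{-\int\|f_s\|^2\mathrm d\pi/(2\sigma^2)\}\ge\mathrm e^{-1/2}$. Now apply inequality (5) with $\psi=1$. ∎

**Lemma 2.** Let $f/2\in\mathcal G$. Suppose that $X'$ has noise level $\varepsilon$ and a mean $\mu$ that takes values in $[0,1]$ and equals $\beta_f$ outside $\{|y'-f(x')|\le a^2\}$. Suppose also that $a=1$ or $\varepsilon^2\le2a^{d+1}$. Then the error of the pilot,
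$$\Xi=1+a^{-2}\sup_{B_a(x)}|\hat f-f|+a^{-1}|\nabla\hat f-\nabla f(x)|_1,$$
satisfies $P(\Xi>t)\le C\exp(-ct)$ for all $t>0$.

*Proof.* If $a=1$, then $\Xi$ is bounded. Otherwise write $f_J$ for the candidate with index $J=(j_0,j)$. Rounding the tangent plane of $f$ at $x$ gives a candidate $f_{J^*}$ that is within $Ca^2$ of $f$ on $B_a(x)$ and whose gradient is within $Ca$ of $\nabla f(x)$. By equivalence of norms,
$$N_J:=\int_{B_a(x)}|f_J-f_{J^*}|\ge ca^{d+1}|J-J^*|.$$
Above $B_a(x)$, the mean $\mu$ differs from $\beta_{f_{J^*}}$ on a set of volume at most $Ca^{d+1}$. The value of criterion (3) at $J$ minus its value at $J^*$ is therefore normal, with mean at most $-N_J/2+Ca^{d+1}$ and variance $\varepsilon^2N_J$. For $|J-J^*|\ge C$, the index $J$ is thus selected with probability at most $\exp(-c|J-J^*|)$. When it is selected, $\Xi\le C(1+|J-J^*|)$. Summing over $J$ proves the lemma. ∎

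Given $u_i$, lemma 2 applies in procedures 1 and 2 with $f=g+u_i$ and $a=\ell$. Given all the $u_i$, it applies in procedure 3 with $f=g$.

### A.2. Least favourable edges

To *round* a number in $(0,1]$ means to replace it by the largest reciprocal of an even integer that does not exceed it. This changes it by a factor of at most 3.

Fix a smooth function $\phi:\mathbb R^k\to[0,1]$ with support inside $(-\frac12,\frac12)^k$ that equals 1 on the *core* $[-\frac14,\frac14]^k$. For a rounded $a$, divide $\mathbb T^k$ into cubes of side $a$. Above the cube with centre $x_0$, use the local co-ordinates
$$\xi=(x-x_0)/a,\qquad\eta=y/(c_0a^2).$$
Unit volume in these co-ordinates corresponds to volume $V=c_0a^{d+1}$. All the local edges below vanish near the boundary of their cube and have derivatives up to order 2 bounded by $C$. We fix $c_0\le1/10$ so small that they define members of $\mathcal G$.

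For $P=(p_0,p)$ in $\Pi=[1,4]\times I$, where $I=[-1/k,1/k]^k$, let $G_P(\zeta)=p_0+p^{\rm T}\zeta$. On the cube, $\frac12\le G_P\le\frac92$. For a voxel with $\xi$ in the core and $\eta\in[2,3]$, put
$$t=G_P(\xi)-\eta. \tag{6}$$
If $P$ is uniform on $\Pi$, then $(t,p)$ has a constant positive density, depending only on $d$, on $[-\frac12,\frac12]\times I$.

### A.3. Proof of theorem 1

*Lower bound.* We use a covariance inequality with a signed mixture of likelihood ratios, a device that goes back to Barankin (1949); see also Derumigny and Schmidt-Hieber (2023).

Let $a$ be $\ell$ rounded. Independently in each cube, let the edge be flat, $\eta=0$, with probability $\frac12$. Otherwise let it be $\eta=\phi(\zeta)G_P(\zeta)$, with $P$ uniform on $\Pi$. Fix a voxel $v$ as in equation (6), and condition on the edge in the other cubes. Let $R$ be the conditional Bayes mean-squared error at $v$, and let $h=m^{-1/(d+1)}/2$. Such voxels have total volume $ca^2$, so it suffices to show that $R\ge ch$. We may assume that $R$ is finite.

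Choose a bounded function $\psi$ on $[-1,1]$ that is orthogonal to all polynomials of degree at most $d$ and has $\int_0^1\psi=1$. A multiple of the residual of $\mathbf 1_{[0,1]}$ after projection on these polynomials will do. Below, integrals in $(t,p)$ run over $[-h,h]\times I$.

Since $\beta_g(v)=\mathbf 1(t\ge0)$, we have $\int\beta_g(v)\psi(t/h)\,\mathrm dt\,\mathrm dp=ch$. By the Cauchy–Schwarz inequality,
$$\Big|\int[E_P\{\hat\beta(v)\}-\beta_g(v)]\,\psi(t/h)\,\mathrm dt\,\mathrm dp\Big|\le C(hR)^{1/2}.$$
Let $P_0$ correspond to the flat edge in the current cube, let $\mathcal L_P$ be the likelihood ratio for one image, and put $D=\int\mathcal L_P\,\psi(t/h)\,\mathrm dt\,\mathrm dp$. Then $E_0(D)=0$. By independence, $\sum_i\operatorname{var}_0\{T_i(v)/n\}\le2R$. Hence
$$\Big|\int E_P\{\hat\beta(v)\}\psi(t/h)\,\mathrm dt\,\mathrm dp\Big|=\Big|\sum_i\operatorname{cov}_0\{T_i(v)/n,D(Y_i)\}\Big|\le\{2nR\,E_0(D^2)\}^{1/2}.$$
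Combining these three statements gives
$$R\ge\frac{ch^2}{h+nE_0(D^2)}. \tag{7}$$

It remains to bound $E_0(D^2)$. By equation (4), $E_0(\mathcal L_P\mathcal L_{P'})=\exp(\kappa\Gamma)$, where
$$\kappa=V/\sigma^2\le m/n\le1,\qquad\Gamma=\int\phi(\zeta)\min\{G_P(\zeta),G_{P'}(\zeta)\}\,\mathrm d\zeta.$$
Fix $t'$, $p$ and $p'$, with $\Delta=|p-p'|>0$. Then
$$\partial_t\Gamma=\int\phi(\zeta)\,\mathbf 1\{(p-p')^{\rm T}(\zeta-\xi)<t'-t\}\,\mathrm d\zeta.$$
This is the distribution function of a one-dimensional marginal of $\phi$, evaluated at $(t'-t)/\Delta$. These marginals have derivatives of each order that are bounded uniformly over directions. Thus $|\partial_t^j\Gamma|\le C\Delta^{1-j}$ for $1\le j\le d+1$. Since $\kappa$, $\Gamma$ and $\Delta$ are bounded, the chain rule gives
$$|\partial_t^j\exp(\kappa\Gamma)|\le C\kappa\Delta^{1-j},\qquad1\le j\le d+1.$$
Subtract from $\exp(\kappa\Gamma)$ its Taylor polynomial in $t$ of degree 0 or $d$. The orthogonality of $\psi$ yields
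$$\Big|\int_{-h}^h\exp(\kappa\Gamma)\psi(t/h)\,\mathrm dt\Big|\le C\kappa h^2\min\{1,(h/\Delta)^d\}.$$
The minimum has integral $Ch^{d-1}$ over $p\in\mathbb R^{d-1}$. Integration over $(t',p')$ contributes a further factor $Ch$. Therefore $E_0(D^2)\le C\kappa h^{d+2}$ and $nE_0(D^2)\le Cmh^{d+2}\le Ch$. Inequality (7) gives $R\ge ch$.

*Upper bound.* Now let $h=m^{-1/(d+1)}$, fix $x$, and let $\mu_i(v)$ be the conditional mean of $T_i(v)$ given the pilot. By independence and convexity,
$$E\{\hat\beta(v)-\beta_g(v)\}^2\le E\{\mu_1(v)-\beta_g(v)\}^2+n^{-1}E[\operatorname{var}\{T_1(v)\mid\hat f\}].$$
The conditional variance is at most $\sigma^2/(\alpha^d\ell^{d+1})=n/(m\alpha^d)$. The second term therefore has integral over $y$ at most $C\ell^2/(mh^d)=C\ell^2h$.

For the first term, note that $\mu_1(v)\in[0,1]$. We claim that $\mu_1(v)\ne\beta_g(v)$ implies $|y-g(x)|\le C\Xi^3\ell^2h$.

Suppose first that $\alpha\le1$. The window must meet the edge, which forces $|y-g(x)|\le C\Xi\alpha\ell^2$. Then $|y-\hat f(x)|\le C\Xi\ell^2$, so $\alpha\le C\Xi^2h$ and the claim follows.

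Suppose next that $\alpha>1$. Then $y$ lies between $\hat f(x)$ and $g(x)$, so it is within $\Xi\ell^2$ of both. This gives $1<\alpha\le4\Xi^2h$, and the claim follows again.

The first term thus has integral at most $C\ell^2hE(\Xi^3)\le C\ell^2h$, by lemma 2. Integrating over $x$ completes the proof. ∎

### A.4. Proof of theorem 2

*Lower bound.* The term $r_{\rm reg}(\delta)$ follows from the lower bound in theorem 3, which is proved independently in Section A.5. For the other term take $u_i=0$. Put $\rho=3b$, and let $\ell_b$ and $m_b$ be $\ell$ and $m$ with $\sigma^2$ replaced by $\sigma^2/\rho$. Let $a$ be $\ell_b$ rounded. Then $10V\le\sigma^2/\rho$ and $\rho V/\sigma^2\le m_b/n\le1$.

Group the cubes into pairs of *twins*. Twins share one value of $P$, and these values are independent and uniform on $\Pi$. For a rounded $w$ to be chosen, divide the core of every cube into subcubes of side $w$ with centres $\xi_j$. In each cube take the edge
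$$\eta=\phi(\zeta)G_P(\zeta)+\sum_j\omega_jw^2\phi\{(\zeta-\xi_j)/w\}.$$
The $\omega_j$ are fair Bernoulli variables, independent of each other and of the values of $P$. In particular, twins have independent $\omega_j$.

Fix a voxel $v$ with $|\xi-\xi_j|_\infty\le w/4$ and $\eta\in[2,3]$. Let $\tilde v$ be the voxel with the same local co-ordinates in the twin cube, and let $\tilde\omega_j$ be the corresponding Bernoulli variable. With $t$ as in equation (6), the event $-w^2\le t<0$ has probability $cw^2$. On this event,
$$\beta_g(v)=\omega_j,\qquad\beta_g(\tilde v)=\tilde\omega_j.$$
Condition on such a value of $t$, on the other pairs of cubes and on all Bernoulli variables except $(\omega_j,\tilde\omega_j)$. The slope $p$ is still uniform on $I$.

We apply lemma 1 with $s=p$. Let $\mu$ be the image with a flat edge in both twins, and let $\mu+f_p$ be the image with $(\omega_j,\tilde\omega_j)=(0,0)$. Let $e_p$ be the indicator of the thin set that is added by switching $\omega_j$ to 1. All these functions vanish outside the part $0\le\eta\le5$ above the two twins, which has volume $10V$. Also $\|e_p\|_1\le Vw^{d+1}$.

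The thin sets for slopes $p$ and $p'$ can overlap only above points $\zeta$ of the subcube with $|(p-p')^{\rm T}(\zeta-\xi)|\le w^2$. Hence
$$\langle e_p,e_{p'}\rangle\le CVw^d\min(w,w^2/|p-p'|).$$
Average over $p'\in I$. The function $|p-p'|^{-1}$ is locally integrable when $d\ge3$, so
$$n\lambda\le Cm_bw^{d+2}\quad(d\ge3),\qquad n\lambda\le Cm_bw^4\log(2/w)\quad(d=2).$$
Let $w$ be the rounded value of $c_1m_b^{-1/(d+2)}$ if $d\ge3$, and of $c_1\{m_b\log(\mathrm em_b)\}^{-1/4}$ if $d=2$. A small constant $c_1$ makes $n\lambda$ as small as we wish.

For each subject, the pair $\{T_i(v),T_i(\tilde v)\}$ takes at most $2^{2b}\le2^\rho$ values. Let $Q_p^{\omega\tilde\omega}$ be the joint law of these $n$ pairs, which are independent given the edge. Kullback–Leibler divergence is additive over subjects and is bounded by $\chi^2$. Lemma 1, part (a), and Pinsker's inequality therefore show that the total variation distance between $Q_p^{10}$ and $Q_p^{00}$ has average at most $\frac14$ over $p$. The same holds for $Q_p^{01}$ and $Q_p^{00}$. Consequently,
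$$\int[Q_p^{10}\{Z(v)\le Z(\tilde v)\}+Q_p^{01}\{Z(v)>Z(\tilde v)\}]\,\pi(\mathrm dp)\ge\tfrac12.$$
In either of these two events, no common threshold classifies both voxels correctly, however it depends on the data. So at least one of $v$ and $\tilde v$ is misclassified with probability at least $cw^2$.

Integrating over $v$ bounds the risk below by
$$ca^2w^2\ge c\Lambda^{-1}\ell_b^2m_b^{-2/(d+2)}.$$
Finally, $r_{\rm V}$ is continuous in $\sigma$, and it is proportional to $\sigma^{4/(d+1)}$ for $\sigma\le1$ and to $\sigma^{4/(d+2)}$ for $\sigma\ge1$. Hence $\ell_b^2m_b^{-2/(d+2)}\ge\rho^{-2/(d+1)}r_{\rm V}$.

*Upper bound.* The choice of $w$ in procedure 2 gives
$$\ell n^{-1/2}\le w\le\ell m^{-1/(d+3)},\qquad\frac{\sigma^2(\delta'+\ell w)}{nw^k}\le2w^4.$$
Since $\min(H,L\ell^2)\le4L(\delta'+\ell w)$, we have $\nu^2\le32Lnw^4$. Therefore
$$An^{-1/2}\le4\delta n^{-1/2}+10Lw^2,\qquad n^{1/2}H/A\ge\ell/(3w)\ge m^{1/(d+3)}/3. \tag{8}$$
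Take $C_1$ so large that $L\ge k$ and $P(\Xi>L)+\mathrm e^{-L/2}\le n^{-10}$.

Fix $v$, and put $t=g(x)-y$, $g_i=g+u_i$ and $\vartheta=E\{2T_i(v)-1\}$. Write $[s]_H$ for $s$ truncated to $[-H,H]$. Condition on $u_i$ and the pilot, and suppose that $\Xi\le L$. Above $B_\ell(x)$ the edge $g_i$ then lies in the band, so $\tilde Y_i$ has mean $\beta_{g_i}$ there. Hence $U_i(v)$ is normal with variance at most $\nu^2$ and mean
$$w^{-k}\int_{B_w(x)}\big[t+u_i(x)+\{\nabla g_i(x)-\nabla\hat f\}^{\rm T}(x'-x)+\epsilon(x')\big]_H\,\mathrm dx', \tag{9}$$
where the Taylor remainder satisfies $|\epsilon(x')|\le kw^2/4$. The expression in brackets differs from $t$ by at most $\delta+L\ell w=H/4$.

If the pilot bit is not used, the conditional mean of $2T_i(v)-1$ is $E\{[U_i(v)]_A\}/A$. Because $A=H+L^{1/2}\nu$, this differs from expression (9) divided by $A$ by at most $\mathrm e^{-L/2}$. Moreover $|\hat f(x)-g(x)|\le L\ell^2+\delta$. The pilot bit is therefore not used when $|t|\le H/2$, and it is correct whenever it is used.

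We now remove the conditioning and consider three ranges of $t$. In the first two we use Hoeffding's inequality: if $\vartheta$ has the sign of $t$, the vote is wrong with probability at most $\exp(-n\vartheta^2/2)$.

(i) Let $|t|\le H/2$. There is no truncation in expression (9), and its linear term integrates to 0. Since $E\{u_i(x)\}=0$ and $|t+u_i(x)|\le A$,
$$|\vartheta-t/A|\le kw^2/(4A)+2n^{-10}.$$
The error probability has integral over this range at most $C(w^2+An^{-1/2})$. By inequality (8) this is at most $CL(w^2+\delta n^{-1/2})$.

(ii) Let $H/2<|t|\le4K$. Expression (9) has the sign of $t$ and magnitude at least $H/4$. Thus
$$\operatorname{sgn}(t)\,\vartheta\ge H/(4A)-2n^{-10}\ge H/(8A).$$
By inequality (8), this range contributes at most $8K\exp(-cm^{2/(d+3)})\le CL(\ell^2+\delta)/m$. Either $m=n$ or $\delta\le\ell^2=1$, so the contribution is at most $CL(r_{\rm V}+\delta/n)$.

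(iii) Let $|t|>4K$. A wrong bit requires $|\hat f(x)-g(x)|\ge|t|-K$, and hence $\Xi\ge|t|/(2\ell^2)$. By lemma 2 and Markov's inequality, the vote is wrong with probability at most $C\exp(-c|t|/\ell^2)$. As $K\ge L\ell^2$, this has integral at most $C\ell^2/n$ when $C_1$ is large.

Add the three contributions, integrate over $x$ and use $w^2+\delta n^{-1/2}\le r_{\rm V}+r_{\rm reg}(\delta)$. ∎

### A.5. Proof of theorem 3

*Lower bound.* We treat the three terms separately.

(i) *The term $r_{\rm J}$.* Take $u_i=0$, let $a$ be $r_{\rm J}^{1/2}$ rounded, and use the edge $\eta=\omega\phi(\zeta)$ with one binary $\omega$ for each cube. Switching one $\omega$ gives Kullback–Leibler divergence at most $nV/(2\sigma^2)\le c_0/2$. Assouad's lemma gives the bound $ca^2\ge cr_{\rm J}$.

(ii) *The term $(\delta'\sigma^2/n)^{2/(d+3)}$.* If $\delta'\le r_{\rm J}$, this term is at most $r_{\rm J}$. Otherwise let $a$ be $(\delta')^{1/2}$ rounded. In each cube let the registration error be $s\phi(\zeta)$ in local co-ordinates, where $s$ is uniform on $[-1,1]$, independently over cubes and subjects. This error is centred and is bounded by $c_0a^2\le\delta$. With subcubes as in Section A.4, take the population edge
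$$\eta=\sum_j\omega_jw^2\phi\{(\zeta-\xi_j)/w\}.$$

The parts of an image above different cubes are independent, and switching $\omega_j$ affects only one of them. Apply lemma 1, part (b), to that part. Let $\mu+f_s$ be the subject's image when $\omega_j=0$, where $\mu$ is its average over $s$, and let $e_s$ be the change that the switch causes. These functions vanish outside a set of volume $3V\le\sigma^2$. Furthermore
$$\|e_s\|_1\le Vw^{d+1},\qquad\langle e_s,e_{s'}\rangle\le Vw^{d+1}\mathbf 1(|s-s'|\le w^2).$$
Hence $\lambda\le CVw^{d+3}/\sigma^2$.

Let $w$ be the rounded value of $c_1\{\sigma^2/(na^{d+1})\}^{1/(d+3)}$. The quantity in braces is bounded because $\delta'>r_{\rm J}$, so this choice is permissible for small $c_1$. It makes the divergence for $n$ subjects, which is at most $Cn\lambda$, as small as we wish. Assouad's lemma gives the bound $ca^2w^2\ge c(\delta'\sigma^2/n)^{2/(d+3)}$.

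(iii) *The term $\delta n^{-1/2}$.* Let each subject's edge be the constant $\pm\delta/2$ with probabilities $(1\pm\gamma)/2$. Then $g\equiv\gamma\delta/2$, and $u_i$ is centred and bounded by $\delta$. Compare $\gamma=0$ with $\gamma=n^{-1/2}/4$. The Kullback–Leibler divergence is at most $n\gamma^2=1/16$, and the squared distance between the two targets is $\delta n^{-1/2}/8$. Assouad's lemma with $N=1$ gives the bound $c\delta n^{-1/2}$.

*Upper bound.* If $\delta\ge\ell^2$, then $r_{\rm V}\le r_{\rm reg}(\delta)$ and the upper bound in theorem 2 applies. Otherwise the loss of procedure 3 is $\int|\hat g-g|$. If $\delta=0$, lemma 2 gives $E|\hat f(x)-g(x)|\le Cr_{\rm J}$.

Let $0<\delta<\ell^2$. Then
$$w^2=\max\{r_{\rm J},(\delta\sigma^2/n)^{2/(d+3)}\},\qquad a^2/n\le w^2\le a^2.$$
Put $H=(L+1)a^2$. Given the $u_i$ and the pilot, $\hat g(x)$ has variance $4\sigma^2H/(nw^k)=4(L+1)w^4$ and mean
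$$\hat f(x)+n^{-1}\sum_iw^{-k}\int_{B_w(x)}[g(x')+u_i(x')-\hat f(x')]_H\,\mathrm dx'.$$
If $\Xi\le L$, there is no truncation, and this mean is within $Cw^2$ of $g(x)+n^{-1}\sum_iu_i(x)$. If $\Xi>L$, it is within $\Xi a^2+H\le3\Xi a^2$ of $g(x)$. By lemma 2, the second case contributes at most $Ca^2/n$ in expectation when $C_1$ is large. Since $E|n^{-1}\sum_iu_i(x)|\le\delta n^{-1/2}$,
$$E|\hat g(x)-g(x)|\le CL^{1/2}w^2+\delta n^{-1/2}.$$
Integrating over $x$ completes the proof. ∎

### A.6. Proofs of the corollaries

For corollary 1, let $B$ be the supremum of the integrated squared bias. The integrated variance of $T$ is at most $A_0\ell^2$. Apply theorem 1 to the average of $N$ independent copies of $T$. With $c\le1$, this gives
$$B+A_0\ell^2/N\ge c\ell^2N^{-1/(d+1)}\qquad\text{for every }N\ge2.$$
Take $N=\lceil(2A_0/c)^{(d+1)/d}\rceil$. The variance term is then at most half of the right-hand side, and the bound on $B$ follows. Averaging over subjects does not change the bias.

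For corollary 2, note that $(\delta_*\sigma^2/n)^{2/(d+3)}=r_{\rm V}$ and $\delta_*\le\ell^2$. If $\delta\ge\delta_*$, then $r_{\rm reg}(\delta)\ge r_{\rm V}$, and part (a) follows from theorems 2 and 3. If $\delta<\delta_*$, then
$$\delta n^{-1/2}\le\ell^2\{\delta/(\ell^2m)\}^{1/2}\le\ell^2\{\delta/(\ell^2m)\}^{2/(d+3)}=(\delta\sigma^2/n)^{2/(d+3)}.$$
So $r_{\rm reg}(\delta)$ lies between $r_{\rm V}(\delta/\delta_*)^{2/(d+3)}$ and twice this quantity. Since $r_{\rm V}/r_{\rm J}=m^{2/\{(d+1)(d+2)\}}$, part (b) follows by dividing the bounds in theorem 2 by those in theorem 3. ∎
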